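# The limits of data-driven tuning for jump-robust volatility estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jump-robust estimators of integrated volatility rely on a threshold whose best value depends on unknown features of the price process. We determine which of these features can be learned from the data. Suppose the volatility is $H$-Hölder, $H\le 1/2$, and the jump activity is at most $r$. We construct a truncation rule that uses no information about the jumps and is efficient for every $r<1$. For $r\ge1$, the minimax rate changes at the line $r+2H=2$, from $(\log n/n)^{1-r/2}$ to $n^{-(1-r/2)}$, and the rule attains it on both sides. Below the line we find the exact minimax constant and show that not knowing the jumps costs exactly a factor of two. We also prove two impossibility results. No estimator adapts to $H$. Every estimator that is efficient under compound Poisson jumps fails to be $\sqrt n$-consistent for some Lévy process with jumps of finite variation.

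**Keywords:** adaptive estimation; high-frequency data; integrated volatility; rough volatility.

## 1. Introduction

A basic task of high-frequency statistics is to separate the integrated volatility $C=\int_0^1\sigma_t^2dt$ of an Itô semimartingale $X$ from the variation due to its jumps. With increments $\Delta_i^nX$ observed at step $h=1/n$, the standard tool is the truncated realized variation (Mancini, 2009),
$$\mathrm{TRV}_n(\varepsilon)=\sum_{i=1}^n(\Delta_i^nX)^2\mathbf 1_{\{|\Delta_i^nX|\le\varepsilon\}} .$$
For suitable thresholds it is efficient when the jump activity $r$ is below 1 (Jacod, 2008). Bipower variation and its relatives (Barndorff-Nielsen and Shephard, 2004) need no threshold but have a larger variance.

The best threshold depends on the process. For a Lévy process with symmetric $\alpha$-stable jumps, Figueroa-López and Mancini (2019) showed that the minimizer of the mean squared error satisfies
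$$\varepsilon_n^\star\sim\sqrt{(2-\alpha)\,\sigma^2h\log(1/h)}. \tag{1.1}$$
Boniece, Figueroa-López and Han (2023) removed the dependence on $\sigma$ by a fixed-point iteration. They proved efficiency for $\alpha<1$ and divergence of the normalized error for $\alpha>1$. The multiplier of the estimated volatility is still chosen by the user, and their conditions keep it above the value in (1.1). This leaves two questions. Can the data choose the multiplier as well? And how does the result compare with the best estimator available to someone who knows the model class?

Existing lower bounds do not resolve the logarithmic scale of (1.1). Jacod and Reiss (2014) proved that $(n\log n)^{-(1-r/2)}$ is the minimax rate for Lévy processes with $r>1$. For general semimartingales, Liu (2026) raised the lower bound to $n^{-(1-r/2)}$. Faster rates require structural assumptions such as stable-like small jumps (Jacod and Todorov, 2014; Boniece, Figueroa-López and Han, 2024). The case $r=1$, of jumps with finite variation, is also unsettled. Jacod and Todorov (2014, Remark 4) report a central limit theorem there with an inefficient variance, and leave open the behavior of their efficient estimator.

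We answer both questions. The answer depends on the Hölder exponent $H$ of the volatility, which is small in rough volatility models (Gatheral, Jaisson and Rosenbaum, 2018). When $r\ge1$ and $r+2H<2$, the right local threshold is
$$\varepsilon_t=\sqrt{(2-r-2H)\,\sigma_t^2\,h\log(1/h)}, \tag{1.2}$$
because no statistic can tell smaller jumps from volatility. When $r+2H\ge2$, a fixed number of local standard deviations is rate-optimal. A single data-driven rule, whose only input about the model is a lower bound on $H$, is optimal on both sides of this line and efficient for $r<1$. That input cannot be learned from the data. Nor can any tuning make an estimator efficient for all jumps of finite variation.

Section 2 defines the model and the estimator, and Section 3 states the results. Appendix A contains the proofs, and Appendix B the lemmas they use.

## 2. Framework and setting

We observe, at the times $t_i=ih$, $0\le i\le n$, an Itô semimartingale
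$$dX_t=b_t\,dt+\sigma_t\,dW_t+\int_{|x|\le1}x\,\big(\mu(dt,dx)-F_t(dx)dt\big)+\int_{|x|>1}x\,\mu(dt,dx),$$
where $\mu$ is the jump measure and $F_t(dx)dt$ its compensator. Write $c_t=\sigma_t^2$. A constant $A\ge2$ is fixed throughout.

**Assumption 2.1.** Let $r\in(0,2)$, $H\in(0,1/2]$ and $B\ge0$. The process $X$ belongs to $\mathcal S(r,H,B)$ if, for all $s,t\in[0,1]$,
$$|b_t|\le A,\qquad A^{-1}\le c_t\le A,\qquad |c_t-c_s|\le A|t-s|^H,\qquad \int(|x|^r\wedge1)F_t(dx)\le B .$$

Any dependence between price, volatility and jumps is allowed. We write $\mathcal L(r,B)$ for the Lévy processes in $\mathcal S(r,H,B)$.

Let $N$ be a standard normal variable, $Y_i=\Delta_i^nX/\sqrt h$ and $k=\lfloor\sqrt n\rfloor$. The estimator has one input, $H_0\in[0,1/2]$, and is built in three steps.

1. For $i>k$, let $v_i$ be the largest solution $v\ge0$ of the fixed-point equation
$$v=\frac1{k\,\mathbb E(N^2\wedge1)}\sum_{j=i-k}^{i-1}Y_j^2\wedge v. \tag{2.1}$$
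This is a local version of the scale estimate of Huber (1964).

2. Fix a smooth nonincreasing function $\chi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $\tau\ge1$, put
$$f_\tau(x)=\int_0^{|x|}2z\chi(z-\tau)\,dz,\qquad a_\tau=\tfrac12\mathbb Ef_\tau''(N),\qquad \psi_\tau=1+\frac{f_\tau-\mathbb Ef_\tau(N)}{a_\tau}.$$
Then $x^2\wedge\tau^2\le f_\tau(x)\le x^2\wedge(\tau+1)^2$, $\mathbb E\psi_\tau(N)=1$ and $\mathbb E\psi_\tau''(N)=2$. The realized variation capped at $\tau$ local standard deviations is
$$T_n(\tau)=khv_{k+1}+h\sum_{i>k}v_i\,\psi_\tau\big(Y_i/\sqrt{v_i}\big),$$
where terms with $v_i=0$ are omitted.

3. Let $\widehat\tau_n$ be the smallest minimizer of $T_n(\tau)+\mathrm{pen}_n(\tau)$ over $\tau^2\in\{1,\dots,\lceil2\log n\rceil\}$, where
$$\mathrm{pen}_n(\tau)=\Big(h\sum_{i>k}v_i\Big)\,h^{H_0}\exp\Big(\sqrt{\log n}-\frac{\tau^2}2\Big).$$
Set $\widehat C_n^{(H_0)}=T_n(\widehat\tau_n)$.

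The estimator is scale equivariant and uses none of $r$, $A$, $B$. With $H_0=0$ it uses no information about the model.

To leading order, jumps can only increase $T_n(\tau)$, while the penalty dominates the error caused by the volatility. Step 3 therefore picks the smallest of a family of approximate upper bounds for $C$, in the spirit of Donoho (1988). It also weighs observed exceedances against a Gaussian tail, as do the false discovery rate thresholds of Abramovich, Benjamini, Donoho and Johnstone (2006).

We use the notation
$$\beta=1-\frac r2,\qquad \ell_n=h\log(1/h),\qquad Q_r=\int_0^1\sigma_t^{2-r}dt .$$
The symbols $o_P$ and $O_P$ are uniform over the class under consideration. An estimator $\widetilde C=(\widetilde C_n)$ is any sequence of measurable functions of the observations.

## 3. Main results

### 3.1. Data-driven thresholding

**Theorem 3.1.** *Let $0\le H_0\le H$ and $\widehat C_n=\widehat C_n^{(H_0)}$. The following statements hold on $\mathcal S(r,H,B)$.*

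*(i) If $r<1$, then for each $X$ in the class, $\sqrt n(\widehat C_n-C)$ converges stably in law to $\mathcal N\big(0,2\int_0^1\sigma_t^4dt\big)$.*

*(ii) If $r\ge1$ and $r+2H_0\le2$, then*
$$-o_P(\ell_n^\beta)\le\widehat C_n-C\le B\,(2-r-2H_0)^\beta\,Q_r\,\ell_n^\beta+o_P(\ell_n^\beta).$$

*(iii) If $r+2H_0>2$, then $\widehat C_n-C=O_P(h^\beta)$.*

For stable-like jumps, the selected threshold has a limit. With $H_0=0$ the rule recovers (1.1) locally, without estimating $\alpha$.

**Proposition 3.1.** *Let $b$ and $c$ satisfy Assumption 2.1, and let $H_0\le H$ and $1<\alpha<2-2H_0$. Suppose that $x^\alpha F_t(\{|y|>x\})$ is at most $A$ for $x\in(0,1]$ and tends to $\vartheta_t$ as $x\downarrow0$, where $\int_0^1\vartheta_tdt>0$ a.s. Then*
$$\widehat\tau_n^{\,2}/\log n\overset{P}{\longrightarrow}2-\alpha-2H_0 .$$

**Remark 3.1.** We assume Hölder volatility, whereas Boniece, Figueroa-López and Han (2023) allow càdlàg volatility. Our results are asymptotic. The factor $\exp(\sqrt{\log n})$ serves to dominate powers of $\log n$ and has not been calibrated for finite samples.

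### 3.2. Optimality among all estimators

To compare constants, define
$$\mathcal R_r(\widetilde C;\mathcal S)=\inf\Big\{\kappa>0:\ \sup_{X\in\mathcal S}\mathbb P\big(|\widetilde C_n-C|>\kappa\,Q_r\,\ell_n^\beta\big)\to0\Big\}.$$

**Theorem 3.2.** *Let $r\in[1,2)$ and $B>0$.*

*(i) If $r+2H<2$, then*
$$\inf_{\widetilde C}\mathcal R_r\big(\widetilde C;\mathcal S(r,H,B)\big)=\tfrac12B\,(2-r-2H)^{\beta}.$$
*Moreover, every estimator satisfies, for every $B'>0$,*
$$\mathcal R_r\big(\widetilde C;\mathcal L(r,B)\big)+\mathcal R_r\big(\widetilde C;\mathcal S(r,H,B')\big)\ge B\,(2-r-2H)^\beta. \tag{3.1}$$

*(ii) If $r+2H\ge2$, then $T_n(1)-C=O_P(h^\beta)$ on $\mathcal S(r,H,B)$. Conversely, there is $\kappa>0$ such that, for large $n$, every estimator has $\sup_{\mathcal S(r,H,B)}\mathbb P(|\widetilde C_n-C|\ge\kappa h^\beta)\ge1/2$.*

For $r>1$, the lower bound in (ii) is due to Liu (2026, Corollary 3.9). Part (i) shows that rough volatility increases it by the factor $(\log n)^\beta$. In particular, for $r=1$ and $H<1/2$ the minimax rate is $\sqrt{\log n/n}$.

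**Remark 3.2.** The constant in (1.2) has a simple origin. Up to logarithms, jumps of size $\tau\sigma\sqrt h$ may occupy a fraction $h^\beta$ of the sampling intervals. An $H$-Hölder volatility that reacts to the price can distort the Gaussian density by a relative amount $h^H$, and so can place mass $h^He^{-\tau^2/2}$ at that level. The two masses agree when $\tau^2=(2-r-2H)\log n$.

**Remark 3.3.** Boniece, Figueroa-López and Han (2023) conjectured that, under finite activity, the time-varying thresholds $\varepsilon_i^2\sim2\sigma_{t_i}^2h\log(1/h)$ are optimal for TRV in mean squared error. Read as a statement about the minimizers, as in (1.1), this is false.

Take $\sigma$ deterministic, continuous and nonconstant, with bounded compound Poisson jumps. Put $e_j=\mathbb E[(\Delta_j^nX)^2\mathbf 1_{\{|\Delta_j^nX|\le\varepsilon_j\}}]=O(h)$. By independence of the increments, the derivative of the mean squared error in $\varepsilon_i$ has the sign of $\varepsilon_i^2-2(C-\sum_{j\ne i}e_j)$, as in Figueroa-López and Mancini (2019, Theorem 1). Every minimizer therefore has $\varepsilon_i^2=2(C-\sum_{j\neq i}e_j)_+$, so $|\varepsilon_i^2-\varepsilon_j^2|=O(h)$ for all $i,j$. Theorem 3.2 gives a different sense in which thresholds proportional to spot volatility are optimal.

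### 3.3. Limits of adaptation

Call $\widetilde C$ *reliable at $H$* if $\mathcal R_r(\widetilde C;\mathcal S(r,H,B'))\to0$ as $B'\downarrow0$. Any estimator that stays within a bounded factor of the minimax constant for all $B$ has this property.

**Theorem 3.3.** *Let $r\in[1,2)$, $B>0$ and $r+2H<2$.*

*(i) If $\widetilde C$ is reliable at $H$, then $\mathcal R_r(\widetilde C;\mathcal L(r,B))\ge B(2-r-2H)^\beta$. The estimator $\widehat C^{(H)}$ is reliable at $H$ and attains this constant on all of $\mathcal S(r,H,B)$.*

*(ii) If $\widetilde C$ is reliable at every $H'>0$, then $\mathcal R_r(\widetilde C;\mathcal L(r,B))\ge B(2-r)^\beta$. The estimator $\widehat C^{(0)}$ is reliable at every $H'>0$ and attains this constant on every $\mathcal S(r,H',B)$.*

*(iii) No estimator has error $o_P(\ell_n^\beta)$ both on $\mathcal L(r,B)$ and on the jump-free class $\mathcal S(r,H,0)$.*

By (i), not knowing the jumps costs exactly a factor of two. By (ii), the rule with no input is optimal among estimators that must work at every roughness. By (iii), roughness cannot be learned. An estimator that beats the rate $\ell_n^\beta$ on Lévy processes makes errors of order $\ell_n^\beta$ on some continuous processes, where realized variance has error $O_P(n^{-1/2})$.

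The last result concerns a fixed process, with no uniformity required. Let $\Theta$ be the set of pairs $(c,\nu)$, where $c\in[1,2]$ and $\nu$ is a symmetric measure on $[-1,1]\setminus\{0\}$ with $\int|x|\,d\nu<\infty$. It is complete for the metric $|c-c'|+\int|x|\,d|\nu-\nu'|$. To $(c,\nu)$ we associate $X=\sqrt c\,W+J^\nu$, where $J^\nu$ is the Lévy process with Lévy measure $\nu$ that equals the sum of its jumps.

**Theorem 3.4.** *Suppose that $\sqrt n(\widetilde C_n-c)$ converges in law to $\mathcal N(0,2c^2)$ for every $(c,\nu)\in\Theta$ with $\nu$ finite. Then, for every $(c,\nu)$ in a dense $G_\delta$ subset of $\Theta$, $\sqrt n(\widetilde C_n-c)\to+\infty$ in probability along a subsequence.*

**Remark 3.4.** Estimators such as $T_n(1)$ are $\sqrt n$-consistent at every point of $\Theta$. Efficiency and robustness to all summable jumps are thus each attainable, but not together. In particular, the efficient estimator of Jacod and Todorov (2014) does not keep its central limit theorem at $r=1$, which settles the case left open in their Remark 4. When $\nu$ is known, efficient estimation is possible (Aït-Sahalia and Jacod, 2007).

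## Appendix A. Proofs

Throughout, $n$ is large. The letter $K$ denotes constants that do not depend on $n$, $i$, $\tau$ or the member of the class, and $L$ stands for $K(\log n)^K$. We write $\mathbb E_{i-1}$ for expectation given $\mathcal F_{t_{i-1}}$, $\phi_s$ for the $\mathcal N(0,s)$ density, and
$$e_\tau=e^{-\tau^2/2},\qquad \gamma=\frac\beta{r\vee1},\qquad \eta=\frac{H\wedge\beta^2}3,\qquad \epsilon_n=(h^{H/2}+h^\gamma)\log n .$$
Note that $\eta<\min(H/2,\ \beta/2,\ \gamma,\ 2\gamma-\beta)$.

Let $X^\circ_t=\int_0^tb_s^\circ ds+\int_0^t\sigma_sdW_s$, where $b^\circ=b$ if $r\ge1$ and $b_t^\circ=b_t-\int_{|x|\le1}xF_t(dx)$ if $r<1$. Put $J=X-X_0-X^\circ$ and $\mathrm{RV}^\circ=\sum_i(\Delta_i^nX^\circ)^2$. Itô's formula gives
$$\mathbb E\Big|\sum_{i\le j}(\Delta_i^nX^\circ)^2-\int_0^{t_j}c_tdt\Big|\le Kh\sqrt j,\qquad j\le n. \tag{A.1}$$
For $t\in[t_{i-1},t_i]$, the variable $\bar J=(|J_t-J_{t_{i-1}}|/\sqrt h)\wedge1$ satisfies
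$$\mathbb E_{i-1}\bar J^2\le\mathbb E_{i-1}\bar J^r\le Kh^\beta,\qquad \mathbb E_{i-1}\bar J\le Kh^\gamma. \tag{A.2}$$
Indeed, a jump larger than 1 has conditional probability at most $Bh$. The rest of the increment has $r$-th moment at most $Kh$, by subadditivity and, when $r\ge1$, the Burkholder–Davis–Gundy inequality.

By Lemma B.1, we may replace each $v_i$ by an $\mathcal F_{t_{i-1}}$-measurable variable, still written $v_i$, such that $\delta_i=|v_i-c_{t_{i-1}}|+h^H$ obeys
$$\delta_i\le K\epsilon_n,\qquad \mathbb E\delta_i^2\le K(h^H+h^{2\gamma}). \tag{A.3}$$
All maxima over $\tau$ refer to the grid in Step 3. The upper bounds rest on the following expansion.

**Proposition A.1.** *Let $H_0\le H$ and $d_n=h^{1/2}+h^{\beta+\eta}$. Then $T_n(\tau)=\mathrm{RV}^\circ+R_n(\tau)+\theta_n(\tau)$, where the following hold.*

*(a) $\displaystyle\max_\tau\frac{|\theta_n(\tau)|}{\mathrm{pen}_n(\tau)+d_n}=o_P(1)$, and $\theta_n(1)=O_P(h^H+h^\beta)$.*

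*(b) $|R_n(\tau)|\le K\tau^2h^\beta$.*

*(c) Let $r\ge1$, and let $\omega_n$ be a deterministic bound for $\int_{|x|\le1}(x^2\wedge\sqrt h|x|)F_t(dx)$, for instance $\omega_n=Bh^\beta$. Then $\max_\tau|R_n(\tau)-a_\tau^{-1}\mathcal B_n(\tau)|=O_P(\omega_n+\ell_n)$, where*
$$\mathcal B_n(\tau)=\sum_{i>k}\int_{t_{i-1}}^{t_i}\!\int hv_i\,f_\tau\Big(\frac x{\sqrt{hv_i}}\Big)F_t(dx)\,dt\ \ge0 .$$

*Proof.* Fix $i>k$, and write $v=v_i$ and $t=t_{i-1}+sh$ for $s\in[0,1]$. Let $Z_s$ and $Z_s^\circ$ be the increments of $X$ and $X^\circ$ over $[t_{i-1},t]$, divided by $\sqrt{hv}$. Then $Z^\circ$ has variance rate $c_t/v$ and drift $O(\sqrt h)$. The jumps of $Z$ have compensator $G_s(dy)ds$, where $G_s$ is the image of $hF_t$ under $x\mapsto x/\sqrt{hv}$. With primes denoting derivatives in $z$, put
$$\mathcal Jg(s,z)=\int\Big(g(s,z+y)-g(s,z)-y\,g'(s,z)\mathbf 1_{\{r\ge1,\ |y|\sqrt{hv}\le1\}}\Big)G_s(dy).$$
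If $g,g',g''$ are bounded by $M$, then Assumption 2.1 gives $|\mathcal Jg|\le KMh^\beta$.

Let $u(s,z)=\mathbb E\psi_\tau(z+\sqrt{1-s}\,N)$ and $w=\frac12u''-1$. Both solve the backward heat equation, and $u(0,0)=1$, $w(0,0)=0$. Applying Itô's formula to $u(s,Z_s)$ and to $(Z_s^\circ)^2$, we obtain
$$\psi_\tau(Z_1)-(Z_1^\circ)^2=\xi_i^1+\xi_i^2+\xi_i^3+\int_0^1\mathcal Ju(s,Z_s)\,ds,$$
where
$$\xi_i^1=\int_0^1w(s,Z_s)\Big(\frac{c_t}v-1\Big)ds,\qquad \xi_i^2=\int_0^1\big(u'(s,Z_s)-2Z_s^\circ\big)dZ_s^\circ,$$
and $\xi_i^3$ is the compensated sum of the jumps of $u(s,Z_s)$. Define $R_n(\tau)=h\sum_{i>k}v_i\int_0^1\mathcal Ju(s,Z_s)ds$. Lemma B.2 then gives (b). The remainder $\theta_n(\tau)$ is the sum of $h\sum_{i>k}v_i(\xi_i^1+\xi_i^2+\xi_i^3)$ and the edge term $khv_{k+1}-\sum_{i\le k}(\Delta_i^nX^\circ)^2$. The edge term does not depend on $\tau$, and is $o_P(\sqrt h)$ by (A.1) and (A.3).

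*Tail bound.* Take $N$ independent of $X$. Up to a drift $O(\sqrt h)$, the variable $Z_s^\circ+\sqrt{1-s}\,N$ is the terminal value of a continuous martingale with quadratic variation at most $1+K\epsilon_n$. Since $\tau^2\le K\log n$, the exponential martingale inequality gives
$$\mathbb P_{i-1}\big(|Z_s^\circ+\sqrt{1-s}\,N|\ge\tau-1/\log n\big)\le Ke_\tau. \tag{A.4}$$
By (A.2), $\mathbb P_{i-1}(|Z_s-Z_s^\circ|>1/\log n)\le Kh^\beta\log^2n$. With $\Pi=e_\tau+h^\beta\log^2n$, Lemma B.2 therefore yields
$$\mathbb E_{i-1}\big(|w|+|w'|+|w''|\big)(s,Z_s)\le K\tau\Pi. \tag{A.5}$$

*The term $\xi^1$.* Apply Itô's formula to $w(s,Z_s)$. Using $w(0,0)=0$, (A.5) and $\sqrt h\le\delta_i$, we get
$$|\mathbb E_{i-1}w(s,Z_s)|\le K\tau(\delta_i\Pi+h^\beta).$$
Now write $c_t-v=(c_t-c_{t_{i-1}})+(c_{t_{i-1}}-v)$. The first difference is $O(h^H)$ and the second is $\mathcal F_{t_{i-1}}$-measurable, so
$$|\mathbb E_{i-1}\xi_i^1|\le K\tau\big((h^H+\delta_i^2)\Pi+\delta_ih^\beta\big). \tag{A.6}$$
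By (A.3) this is at most $L(h^He_\tau+h^{\beta+\eta'})$ for some $\eta'>\eta$. Since $|\xi_i^1|\le K\tau\epsilon_n$, the martingale $h\sum v_i(\xi_i^1-\mathbb E_{i-1}\xi_i^1)$ has $L^2$ norm at most $K\tau\epsilon_n\sqrt h$.

*The terms $\xi^2$ and $\xi^3$.* Lemma B.2 and (A.2) give $\|u'(s,Z_s)-u'(s,Z_s^\circ)\|_2\le K\tau h^{\beta/2}$. Lemma B.2, (A.4) and the Cauchy–Schwarz inequality give $\|u'(s,Z_s^\circ)-2Z_s^\circ\|_2\le Ke_\tau^{1/4}$. Treating the drift and martingale parts separately, we find
$$\Big\|h\sum v_i\xi_i^2\Big\|_2\le K\sqrt h\,\big(e_\tau^{1/4}+\tau h^{\beta/2}\big).$$
The $\xi_i^3$ are martingale differences with variance at most $K\tau^4h^\beta$, because $\int(y^2\wedge1)G_s(dy)\le Kh^\beta$. Hence $\|h\sum v_i\xi_i^3\|_2\le K\tau^2h^{(1+\beta)/2}$.

*Proof of (a).* Apart from the edge term, $\theta_n(\tau)$ has $L^1$ norm at most
$$L\big(h^He_\tau+\sqrt h\,e_\tau^{1/4}+h^{\beta+\eta'}+h^{1/2+\eta}\big).$$
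Let $\Lambda=\exp(\sqrt{\log n})$. Since $e_\tau^{1/4}\le\Lambda^{-1/4}(1+\Lambda e_\tau)$, this bound is at most $L\Lambda^{-1/4}(h^{H_0}\Lambda e_\tau+d_n)$. The grid has $O(\log n)$ points, $L\Lambda^{-1/4}\to0$, and $\mathrm{pen}_n(\tau)\ge h^{H_0}\Lambda e_\tau/K$. This proves the first claim. For the second, take $\tau=1$ in the estimates above and use the moment bound of (A.3) in (A.6).

*Proof of (c).* By (B.1),
$$\Big|a_\tau\big(u(s,z+y)-u(s,z)-yu'(s,z)\big)-f_\tau(y)\Big|\le K(1+z^2\wedge\log n)(y^2\wedge|y|).$$
Jumps of $X$ larger than 1 contribute at most $K\ell_n$ to each of $R_n$ and $\mathcal B_n$. So, for all $\tau$,
$$|R_n(\tau)-a_\tau^{-1}\mathcal B_n(\tau)|\le K\ell_n+K\omega_n\,h\sum_{i>k}\int_0^1(1+Z_s^2\wedge\log n)\,ds .$$
Finally, $\mathbb E(Z_s^2\wedge\log n)\le K$ by (A.2). ∎

**Proof of Theorem 3.1.** Let $\zeta_n=o_P(1)$ be the maximum in Proposition A.1(a), and work on the event $\{\zeta_n\le1/2\}$. For a grid point $\tau_*$, put
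$$\underline R=\max_\tau R_n(\tau)^-,\qquad U=|R_n(\tau_*)|+\mathrm{pen}_n(\tau_*)+\underline R .$$
Comparing the criterion at $\widehat\tau_n$ and at $\tau_*$ gives $\mathrm{pen}_n(\widehat\tau_n)\le3U+2d_n$, and then
$$-\underline R-3\zeta_n(U+d_n)\le\widehat C_n-\mathrm{RV}^\circ\le R_n(\tau_*)+2\,\mathrm{pen}_n(\tau_*)+\zeta_nd_n. \tag{A.7}$$

For (i), take $\tau_*^2=\lceil2\log n\rceil$. As $\beta>1/2$, Proposition A.1(b) gives $U=o(\sqrt h)$, so $\widehat C_n=\mathrm{RV}^\circ+o_P(\sqrt h)$. The realized variance of a continuous Itô semimartingale with bounded coefficients satisfies the stated stable limit theorem (Jacod and Protter, 2012, Theorem 5.4.2).

Now let $r\ge1$. Then $\underline R$, $d_n$ and $\mathrm{RV}^\circ-C$ are all $O_P(h^\beta)$, by Proposition A.1(c) and (A.1). For (ii), take
$$\tau_*^2=\big\lceil(2-r-2H_0)\log n+2\sqrt{\log n}\,\big\rceil, \tag{A.8}$$
so that $\mathrm{pen}_n(\tau_*)\le Kh^\beta$ and $a_{\tau_*}\to1$. Since $x^2\wedge\varepsilon^2\le\varepsilon^{2\beta}(|x|^r\wedge1)$ for $\varepsilon\le1$,
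$$\mathcal B_n(\tau_*)\le B\big((\tau_*+1)^2h\big)^\beta\,h\sum_{i>k}v_i^\beta .$$
By (A.3), $h\sum v_i^\beta=Q_r+o(1)$, and (ii) follows from (A.7).

For (iii), take $\tau_*=1$. Since $H_0>\beta$, we have $U=O_P(h^\beta)$. ∎

**Proof of Proposition 3.1.** Put $\beta_0=1-\alpha/2$ and $\kappa=2-\alpha-2H_0$. The process belongs to $\mathcal S(r,H,Ar/(r-\alpha))$ for every $r\in(\alpha,2)$. Choose $r$ so close to $\alpha$ that $\beta+\eta>\beta_0$. Then $d_n=o(h^{\beta_0})$, and the tail bound on $F_t$ allows $\omega_n=Kh^{\beta_0}$.

The ratio $\varepsilon^{-2\beta_0}\int(x^2\wedge\varepsilon^2)F_t(dx)$ is bounded for $\varepsilon\le1$ and tends to $\vartheta_t/\beta_0$ as $\varepsilon\downarrow0$. By dominated convergence and Proposition A.1, uniformly on the grid,
$$T_n(\tau)+\mathrm{pen}_n(\tau)=\mathrm{RV}^\circ+\Gamma\,(\tau^2h)^{\beta_0}+(1+o_P(1))\,\mathrm{pen}_n(\tau)+o_P(\ell_n^{\beta_0}),$$
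where $\Gamma=\beta_0^{-1}\int_0^1\vartheta_tc_t^{\beta_0}dt>0$. Compare $\widehat\tau_n$ with the point (A.8), taken with $\alpha$ in place of $r$. This gives $\widehat\tau_n^{\,2}\le(\kappa+o_P(1))\log n$ and $\mathrm{pen}_n(\widehat\tau_n)=O_P(\ell_n^{\beta_0})$. The second bound forces $\widehat\tau_n^{\,2}\ge(\kappa-o_P(1))\log n$. ∎

The lower bounds for rough volatility come from the next proposition, which converts jumps below the threshold (1.2) into volatility.

**Proposition A.2.** *Let $r\ge1$, $r+2H<2$, $B>0$ and $0<\kappa<B(2-r-2H)^\beta$. There are processes $X^{0,n}\in\mathcal L(r,B)$ and $X^{1,n}\in\mathcal S(r,H,B_n)$, with $B_n\to0$, such that:*

- *the total variation distance between the laws of their observations tends to 0;*
- *$X^{0,n}$ has $c\equiv1$;*
- *$X^{1,n}$ has $\sup_t|c_t-1|\to0$ and $\mathbb P(C\ge1+\kappa\ell_n^\beta)\to1$.*

*For some $\kappa>0$, one can take $B_n=0$.*

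*Proof.* Fix a compact interval $I\subset[1/2,1)$, on which constants may depend. Let $y$ and $\tau$ be of order $\sqrt{\log n}$, and put $p=Bh^\beta y^{-r}$. Let $X^{0,n}$ be a standard Brownian motion plus symmetric jumps $\pm y\sqrt h$ at total rate $np$. This process belongs to $\mathcal L(r,B)$.

Its normalized increments are distributed as $W_1+\zeta$, where $\zeta$ is a sum of $M\sim\mathrm{Poisson}(p)$ independent jumps $\pm y$. Put $q_s(z)=\mathbb E[\phi_s(z-\zeta)\mathbf 1_{\{M\ge1\}}]$ and
$$\epsilon=p+\sup_{s\in I,\,|z|\le\tau}\frac{q_s(z)}{\phi_s(z)},\qquad m=\sup_{s\in I}\int_{|z|>\tau}z^2q_s(z)\,dz .$$
In Step 4 we choose the parameters so that, for some $\eta_0>0$,
$$\epsilon\le h^{H+\eta_0},\qquad m=o(h^\beta). \tag{A.9}$$

*Step 1: one sampling interval.* For $s\in I$, let
$$D_s^+=2q_s\mathbf 1_{\{|z|>\tau\}},\qquad D_s^-=\lambda_s\phi_s\mathbf 1_{\{|z|\le1\}},$$
where $\lambda_s$ makes the two masses equal. Then $\lambda_s\le2\int D_s^+\le4p$. Define $E_s$ by
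$$2\big(q_s-(1-e^{-p})\phi_s\big)=D_s^+-D_s^-+E_s. \tag{A.10}$$
The function $E_s$ is even, has integral zero, and satisfies $|E_s|\le K\epsilon\phi_s$. Set
$$\rho(x)=\frac1{|I|}\int_I\frac{(E_s*\phi_{1-s})(x)}{\phi_1(x)}\,ds=\frac1{|I|}\int_I\int\frac{E_s(z)}{\phi_s(z)}\,\phi_{s(1-s)}(z-sx)\,dz\,ds .$$
The second expression shows that $|\rho|+|\rho'|\le K\epsilon$.

Toss a fair coin at time 0. On heads, let $(Y_s)_{s\le1}$ be the continuous martingale of Lemma B.3, with terminal density $(1+\rho)\phi_1$. On tails, let it be the martingale of Lemma B.4 built from $D_s^\pm$. Convolving (A.10) with $\phi_{1-s}$ and averaging over $I$ shows that $Y_1$ has density $e^{-p}\phi_1+q_1$. This is exactly the density of $W_1+\zeta$.

The volatility $\varsigma$ of $Y$ satisfies $|\varsigma^2-1|\le K\epsilon$, and its jump compensator satisfies $\int(1+x^2)G_s(dx)\le Km$. Since $\mathbb EY_1^2=1+py^2$,
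$$\mathbb E\int_0^1\varsigma_s^2\,ds=1+py^2+O(m). \tag{A.11}$$

*Step 2: concatenation.* Take independent copies $Y^{(1)},\dots,Y^{(n)}$, revealing the $i$-th coin at time $t_{i-1}$. Run $Y^{(i)}$ with the clock $\pi_i(s)=s+\varpi_is(1-s)^2$, where $\varpi_1=0$ and
$$1+\varpi_i=\big(\varsigma_1^{(i-1)}/\varsigma_0^{(i)}\big)^2,\qquad i\ge2 .$$
Then $\varpi_i=O(\epsilon)$ is known at time $t_{i-1}$. Also $\pi_i(1)=\pi_i'(1)=1$ and $\pi_i'(0)=1+\varpi_i$. Define the martingale
$$X_{t_{i-1}+sh}=X_{t_{i-1}}+\sqrt h\,Y^{(i)}_{\pi_i(s)} .$$
Its observations have the same law as those of $X^{0,n}$. Its spot variance $c_t=\pi_i'(s)\big(\varsigma^{(i)}_{\pi_i(s)}\big)^2$ is continuous and satisfies $|c_t-1|\le K\epsilon$.

The integrated variance is the average of the i.i.d. variables $\int_0^1(\varsigma^{(i)}_s)^2ds$. By (A.11),
$$C=1+B(y^2h)^\beta+O(m)+O_P(\epsilon\sqrt h)=1+B(y^2h)^\beta+o_P(h^\beta). \tag{A.12}$$
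Moreover, $\int|x|^rF_t(dx)\le Kmh^{-\beta}=:B_n\to0$ and $|b_t|\le\int x^2F_t(dx)\le Km$. The expected number of jumps is at most $Knm$.

*Step 3: the Hölder condition.* Since $H<1/2$, the $H$-Hölder seminorm of Brownian motion on $[0,1]$ has moments of all orders. Its maximum over $n$ copies is therefore $O_P(n^a)$ for every $a>0$.

Use Lemma B.3 within sampling intervals, continuity across adjacent intervals, and $|c_t-c_s|\le K\epsilon$ when $|t-s|\ge h$. Together they show that the $H$-Hölder seminorm of $c$ is $O_P(\epsilon n^{H+2a})$. For small $a$, this is $o_P(1)$ by (A.9). Let
$$S=\inf\Big\{t:\ \max_{s\le t}\big(|c_t-c_s|-A(t-s)^H\big)>0\Big\}.$$
Define $X^{1,n}$ by replacing $\sigma_t$ with $\sigma_{t\wedge S}$ and keeping the jumps. Then $X^{1,n}\in\mathcal S(r,H,B_n)$, and $X^{1,n}=X$ with probability tending to 1.

*Step 4: choice of parameters.* For small $\delta>0$, take
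$$I=[1-2\delta,1-\delta],\qquad \tau^2=2(1-3\delta)(\beta-H)\log n,\qquad y=(1-\delta)\tau .$$
We have $q_s(z)/\phi_s(z)\le pe^{z^2/(2s)}$, so $\epsilon\le Kh^{H+\delta(\beta-H)}$. Separating the cases $M=1$ and $M\ge2$ gives
$$m\le Ky^2\big(pe^{-\delta^2\tau^2/4}+p^2\big)=o(h^\beta).$$
Thus (A.9) holds. As $\delta\downarrow0$, the ratio $y^2/\log n$ tends to $2-r-2H$, so (A.12) proves the first assertion.

For the last assertion, take $I=[1/2,3/4]$, $\tau=3\sqrt{\log n}$ and $y=\delta\sqrt{\log n}$, with $6\delta<\beta-H$. For $|z|\le\tau$ we have $\phi_s(z-x)\le e^{2\tau|x|}\phi_s(z)$, so
$$\epsilon\le p+\exp(pe^{2\tau y})-1\le Kh^{\beta-6\delta}.$$
Also, for $s\in I$,
$$\mathbb P(|W_s+\zeta|>\tau)\le\mathbb P(M>1/\delta)+\mathbb P\big(|W_s|>2\sqrt{\log n}\big)\le p^{1/\delta}+2n^{-8/3}.$$
The fourth moment of $W_s+\zeta$ is bounded, so $m\le Kn^{-4/3}$. Hence (A.9) holds, and with probability tending to 1 there are no jumps. The discontinuous part of $X^{1,n}$ is the sum of its jumps, so we may delete it. ∎

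**Proof of Theorem 3.2.** Let $\kappa_0$ and $\kappa_1$ exceed the two terms on the left of (3.1), and apply Proposition A.2. With probability tending to 1, $\widetilde C_n\le1+\kappa_0\ell_n^\beta$ under $X^{0,n}$, and hence also under $X^{1,n}$. Under $X^{1,n}$ we also have $\widetilde C_n\ge1+(\kappa-\kappa_1-o(1))\ell_n^\beta$ with probability tending to 1. Thus $\kappa_0+\kappa_1\ge\kappa$, which proves (3.1).

Taking $B'=B$ gives the minimax lower bound in (i). By Theorem 3.1(ii), it is attained by
$$\widehat C_n^{(H)}-\tfrac12B(2-r-2H)^\beta\,\ell_n^\beta\;h\sum_{i>k}v_i^\beta .$$

In (ii) we have $\beta\le H$, so the upper bound follows from Proposition A.1(a), (b) and (A.1).

For the lower bound, apply Lemma B.4 with $I=[1/2,3/4]$ and $D_s^\pm=(\phi_{s+\delta}-\phi_s)^\pm$. The ratio $\phi_{s+\delta}/\phi_s$ increases in $|z|$ and is at least $1-\delta$, so we may take $\lambda_s=\delta$. Differentiating $\phi_s$ in $s$ shows that $\int D_s^+\ge\delta/K$ and $\int(1+z^2)D_s^+\le K\delta$. We obtain a martingale with unit volatility, terminal law $\mathcal N(0,1+\delta)$ and $\int(1+x^2)G_s(dx)\le K\delta$.

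Concatenate $n$ rescaled copies, with $\delta=2\kappa h^\beta$ and $\kappa$ small. The resulting process lies in $\mathcal S(r,H,B)$, has $C=1$, and has the same observation law as $\sqrt{1+\delta}\,W$. Under one of these two models, the error is at least $\delta/2$ with probability at least $1/2$. ∎

**Proof of Theorem 3.3.** Letting $B'\downarrow0$ in (3.1) gives the lower bound in (i). Letting the Hölder exponent tend to 0 then gives the lower bound in (ii). Reliability and attainment follow from Theorem 3.1(ii). For (iii), repeat the proof of (3.1) using the case $B_n=0$ of Proposition A.2. ∎

**Proof of Theorem 3.4.** For $j\ge2$, let
$$O_j=\bigcup_{n\ge j}\Big\{(c,\nu)\in\Theta:\ \mathbb P_{c,\nu}\big(\sqrt n(\widetilde C_n-c)>j\big)>1-1/j\Big\}.$$
The conclusion holds on $\bigcap_jO_j$. By Baire's theorem, it suffices to show that each $O_j$ is open and dense.

*Step 1: openness.* Couple $J^\nu$ and $J^{\nu'}$ through their common part $\nu\wedge\nu'$. Their increments then differ in $L^1$ by at most $h\int|x|\,d|\nu-\nu'|$. After adding the Gaussian increments, the law of the observations is continuous on $\Theta$ in total variation, for each fixed $n$. So $O_j$ is open.

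*Step 2: efficiency forces agreement with realized variance.* This is a special case of Le Cam's almost-everywhere convolution argument (see van der Vaart, 1998, Chapter 8), which we prove directly.

Fix a finite $\nu_0$ and an interval $I\subset[1,2]$. Let $\log c$ be uniform on $\log I$, independently of $W$ and $J^{\nu_0}$. Put
$$S_n=c\sum_i(\Delta_i^nW)^2,\qquad V_n=\sqrt n\log(S_n/c),\qquad U_n=\sqrt n\,(\widetilde C_n/S_n-1).$$
Let $\Xi_n$ consist of $J^{\nu_0}$ and the direction of the vector $(\Delta_i^nW)_i$. Then $c$, $V_n$ and $\Xi_n$ are independent, and $U_n$ is a function of $(S_n,\Xi_n)$.

Since $\log S_n=\log c+V_n/\sqrt n$, the total variation distance between the laws of $(S_n,V_n,\Xi_n)$ and $(c,V_n,\Xi_n)$ tends to 0. Therefore
$$\mathbb Ee^{it(U_n+V_n)}=\mathbb Ee^{itU_n}\,\mathbb Ee^{itV_n}+o(1).$$
Both $V_n$ and $U_n+V_n=\sqrt n(\widetilde C_n-c)/S_n+o_P(1)$ converge in law to $\mathcal N(0,2)$. Hence $U_n\to0$ in probability. By Fubini's theorem, there are a fixed $c\in I$ and a subsequence along which
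$$\sqrt n(\widetilde C_n-S_n)\to0\quad\text{in }\mathbb P_{c,\nu_0}\text{-probability}. \tag{A.13}$$

*Step 3: density.* Fix $\delta,y>0$. Let $\nu_n$ have total mass $\delta\sqrt n/y$, split equally between $\pm y/\sqrt n$. Then $\int|x|\,d\nu_n=\delta$. Let $X'=\sqrt c\,W+J^{\nu_n}$.

The normalized increments of $X'$ are distributed as $\sqrt cN+\zeta$, where $\zeta$ is a sum of a $\mathrm{Poisson}(p)$ number of jumps $\pm y$, and $p=\delta/(y\sqrt n)$. Replacing $\zeta$ by $\bar\zeta=\zeta\mathbf 1_{\{|\zeta|\le2y\}}$ changes their joint law by at most $np^3\to0$. After this replacement, the likelihood ratio of one increment with respect to $\mathcal N(0,c)$ has second moment
$$\mathbb E\exp(\bar\zeta\bar\zeta'/c)\le1+p^2e^{4y^2}=1+O(1/n),$$
where $\bar\zeta'$ is an independent copy of $\bar\zeta$. The increments of $X'$ are therefore contiguous to those of $\sqrt c\,W$. This remains true after adjoining the independent process $J^{\nu_0}$.

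By (A.13), $\sqrt n\big(\widetilde C_n-\sum_i(\Delta_i^nX')^2\big)\to0$ in $\mathbb P_{c,\nu_0+\nu_n}$-probability along the subsequence. But $\sqrt n\big(\sum_i(\Delta_i^nX')^2-c\big)$ has mean $\delta y$ and variance tending to $2c^2\le8$. If $y$ is large enough, Chebyshev's inequality gives $(c,\nu_0+\nu_n)\in O_j$ for some $n$. Finite measures are dense, and $I$ and $\delta$ were arbitrary, so $O_j$ is dense. ∎

## Appendix B. Auxiliary results

**Lemma B.1.** *There are $\mathcal F_{t_{i-1}}$-measurable variables $\tilde v_i$ satisfying (A.3) such that $\mathbb P(\tilde v_i=v_i\text{ for all }i>k)\to1$, uniformly over $\mathcal S(r,H,B)$.*

*Proof.* Fix $i$, and let $c=c_{t_{i-k-1}}$ and $N_j=\Delta_j^nW/\sqrt h$. Let $\widehat\Phi$ be the empirical distribution function of $N_{i-k},\dots,N_{i-1}$, let $\Phi$ be the standard normal distribution function, and put
$$\Upsilon_i=\|\widehat\Phi-\Phi\|_\infty+\frac1k\sum_{j=i-k}^{i-1}\big(|Y_j-\sqrt cN_j|\wedge1\big).$$
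By (A.2) and the Hölder condition, each summand has conditional mean at most $K(h^{H/2}+h^\gamma)$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\|\widehat\Phi-\Phi\|_\infty>x)\le2e^{-2kx^2}$ (Massart, 1990). Combining it with the Azuma–Hoeffding inequality gives
$$\mathbb P\big(\Upsilon_i>K(h^{H/2}+h^\gamma)+x\big)\le3e^{-kx^2/2}.$$
As $1/k\le Kh^H$, it follows that $\mathbb E\Upsilon_i^2\le K(h^H+h^{2\gamma})$ and $\mathbb P(\max_i\Upsilon_i>\epsilon_n)\to0$.

Let $g(x)=\mathbb E(xN^2\wedge1)$. The positive solutions of (2.1) are the points where the continuous nonincreasing function $v\mapsto k^{-1}\sum_j\big((Y_j^2/v)\wedge1\big)$ equals $g(1)$. On $[c/2,2c]$ this function is within $K\Upsilon_i$ of $g(c/v)$, and $g'\ge1/K$ on $[1/2,2]$. Hence $|v_i-c|\le K\Upsilon_i$ when $\Upsilon_i\le\epsilon_n$.

Set $\tilde v_i=v_i$ on this event and $\tilde v_i=c_{t_{i-1}}$ otherwise. Since $|c-c_{t_{i-1}}|\le Kh^{H/2}$, the result follows. ∎

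**Lemma B.2.** *Uniformly in $\tau\ge1$, we have $1/K\le a_\tau\le1$ and $1-a_\tau\le K\tau e_\tau$. Also $|\psi_\tau|\le K\tau^2$, $|\psi_\tau^{(j)}|\le K\tau$ for $1\le j\le4$, and*
$$|\psi_\tau'(x)-2x|\le K|x|\big(\mathbf 1_{\{|x|\ge\tau\}}+\tau e_\tau\big),$$
$$|\psi_\tau''(x)-2|+|\psi_\tau^{(3)}(x)|+|\psi_\tau^{(4)}(x)|\le K\tau\big(\mathbf 1_{\{|x|\ge\tau\}}+e_\tau\big).$$
*Finally, with $\bar x=|x|\wedge(\tau+1)$,*
$$|f_\tau(x+y)-f_\tau(x)-yf_\tau'(x)-f_\tau(y)|\le K(1+\bar x^2)(y^2\wedge|y|). \tag{B.1}$$

*Proof.* We have $f_\tau'(x)=2x\chi(|x|-\tau)$, and Gaussian integration by parts gives $a_\tau=\mathbb E[N^2\chi(|N|-\tau)]$. The derivatives of $\chi(|x|-\tau)$ are bounded and vanish outside $\tau\le|x|\le\tau+1$. All claims before (B.1) follow. So do the bounds $f_\tau(x)\le\bar x^2$, $|f_\tau'(x)|\le2\bar x$ and $|f_\tau''(x)|\le K(1+\bar x)$.

For $|y|\le1$, (B.1) follows from Taylor's formula. For $|y|>1$, combine the last bounds with
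$$|f_\tau(x+y)-f_\tau(y)|\le\min\big\{2|x|(|x|+|y|),\,(\tau+1)^2\big\}\le2\bar x(\bar x+|y|). \qquad∎$$

The next lemma is a quantitative form of the embedding of Bass (1983). We write $\|W\|_H$ for the $H$-Hölder seminorm of $W$ on $[0,1]$.

**Lemma B.3.** *Let $H<1/2$. Let $\rho$ be an even $C^1$ function with $\int\rho\phi_1=0$ and $|\rho|+|\rho'|\le\epsilon\le1/2$. There is a martingale $Y_s=\int_0^s\varsigma_u\,dW_u$ such that $Y_1$ has density $(1+\rho)\phi_1$ and*
$$|\varsigma_s-1|\le K\epsilon,\qquad |\varsigma_s-\varsigma_{s'}|\le K\epsilon\,(1+\|W\|_H)^2|s-s'|^H .$$

*Proof.* Let $g$ be the odd increasing map that sends $\phi_1$ to $(1+\rho)\phi_1$, and let $\bar\Phi=1-\Phi$. Comparing tails gives $|\log\bar\Phi(g(x))-\log\bar\Phi(x)|\le2\epsilon$ for $x\ge0$. On $[0,\infty)$ the hazard rate $\phi_1(z)/\bar\Phi(z)$ is at least $z\vee\frac12$. Therefore
$$|g(x)-x|\le4\epsilon,\qquad |g(x)^2-x^2|\le4\epsilon .$$
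The identity
$$\log g'(x)=\tfrac12\big(g(x)^2-x^2\big)-\log\big(1+\rho(g(x))\big)$$
gives $|g'-1|\le K\epsilon$. Differentiating it gives $|g''(x)|\le K\epsilon(1+|x|)$.

Take $Y_s=\mathbb E[g(W_1)\mid\mathcal F_s]$. Its volatility is $\varsigma_s=\int g'(W_s+\sqrt{1-s}\,z)\phi_1(z)\,dz$, and the two claims follow from the bounds on $g'$ and $g''$. ∎

Liu (2026) used martingale jumps that react to the price to imitate additional Gaussian variance. The following lemma applies that idea to more general perturbations.

**Lemma B.4.** *Let $I=[s_0,s_1]\subset[1/2,1)$. For $s\in I$, let $D_s^\pm\ge0$ be even, jointly measurable functions with the same mass $m_s>0$. Suppose that, for some $z_s>0$, $D_s^-$ vanishes outside $[-z_s,z_s]$ and $D_s^+$ vanishes inside it. Suppose also that $D_s^-\le\lambda_s\phi_s$ with $\lambda_s\le1/2$, and that*
$$\bar m:=\sup_{s\in I}\frac{2\lambda_s}{|I|\,m_s}\int(1+z^2)D_s^+(z)\,dz<\infty .$$
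*Then there is a martingale $Y$, equal to a Brownian motion plus at most one jump, whose jump compensator satisfies $\int(1+x^2)G_s(dx)\le\bar m$, and such that $Y_1$ has density*
$$\phi_1+\frac1{|I|}\int_I(D_s^+-D_s^-)*\phi_{1-s}\,ds .$$

*Proof.* Let $U$ be uniform on $[s_0,s_0+2|I|]$ and independent of $W$. If $U=s\in I$, let $Y$ jump at time $s$ with probability $2D_s^-(W_s)/\phi_s(W_s)$. In that case, draw $\xi$ from the density $2D_s^+/m_s$ on $(z_s,\infty)$, and move $Y$ to $\pm\xi$ with probabilities $\frac12(1\pm W_s/\xi)$. At all other times, $dY=dW$.

Given $W_s$ and $\xi$, the jump has mean zero and second moment $\xi^2-W_s^2\le\xi^2$. The hazard rate of $U$ on $I$ is at most $1/|I|$. So $Y$ is a martingale, and its compensator satisfies the stated bound.

Since $D_s^-$ is even, the two landing signs are equally likely. Given $U=s\in I$, the variable $Y_s$ therefore has density $\phi_s+2(D_s^+-D_s^-)$. Convolving with $\phi_{1-s}$ and averaging over $U$ gives the density of $Y_1$. ∎
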